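# A Direct Completeness Proof for Logical Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes (2011) showed that their Logical Causal Inference (LoCI) algorithm recovers the complete partial ancestral graph, allowing for both latent variables and selection bias. Their proof simulates the orientation rules of augmented FCI and then invokes the completeness of those rules. We give a direct proof that uses no orientation rules. The dependencies recorded by LoCI, together with a suitable ranking of the variables, define a member of the Markov equivalence class by a one-line formula. Any mark that LoCI does not derive is absent from one of these graphs. The proof covers an arbitrary choice of one minimal separator per pair, a single pass for inferred blocking nodes, and disjunctions with at most two observed effects.

## 1 Introduction

Conditional independencies rarely determine a causal structure. When variables may be hidden and samples may be selected, they determine an equivalence class of maximal ancestral graphs (MAGs). A discovery algorithm is *sound* if the edge marks it reports are shared by the whole class, and *complete* if it reports all such marks.

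The LoCI algorithm of Claassen and Heskes (2011) translates (in)dependencies into short logical statements and combines them by transitivity and acyclicity. Its completeness proof is far less simple than the algorithm. It matches each orientation rule of augmented FCI to a pattern of inference, and checks that the patterns survive an arbitrary choice of separators. It then appeals to the arrowhead completeness theorem of Ali et al. (2005) and the tail completeness theorem of Zhang (2008), where most of the difficulty lies. Claassen and Heskes suggested that a more direct argument should exist. We know of none in the literature.

**Related work**

Meek (1995) proved completeness for DAGs by exhibiting members of the equivalence class, using chordality. Dor and Tarsi (1992) construct such members by repeatedly removing a sink. Ali et al. (2005) and Zhang (2008) follow Meek's strategy for MAGs, through a detailed analysis of the partially oriented graph. Orders and node elimination are also used to learn MAGs (Bernstein et al., 2020; Akbari et al., 2021).

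Zhao et al. (2005) characterized Markov equivalence of MAGs by minimal collider paths. Related criteria are studied by Ali et al. (2009), whose arguments about discriminating paths we reuse, and by Venkateswaran and Perković (2024). Closest to our starting point, Meek and Sadeghi (2026) characterize equivalence in a wider family of graphs by adjacencies and by the arrowheads at nodes that induce a dependence. The question here is which further marks all MAGs in a class share, and whether LoCI derives them.

Our proof treats arrowheads, tails and selection bias with one construction. It rests on an inheritance property of the recorded dependencies (Lemma 5) and an elimination argument (Lemma 8). We take from the literature only two basic facts about ancestral graphs and Dirac's lemma on chordal graphs. The equivalence criterion we need is proved as well.

Section 2 fixes notation and states the algorithm. Section 3 studies what it records, Section 4 constructs equivalent graphs, and Section 5 deduces the theorem. All proofs are in the Appendix.

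## 2 Background

### 2.1 Mixed graphs and walks

A mixed graph has at most one edge between two nodes, of type $\to$, $\leftrightarrow$ or undirected. Each end of an edge is a *tail* or an *arrowhead*, and $\ast$ stands for either. The graph is *ancestral* if an arrowhead at $x$ on an edge to $y$ excludes a directed path from $x$ to $y$, and no node with an arrowhead meets an undirected edge.

The *anterior set* $\mathrm{Ant}(T)$ is the smallest superset of $T$ that contains every node having a tail on an edge to one of its members. We often omit braces around single nodes. In an ancestral graph the following are immediate.

- **(a)** If a node has an arrowhead, every edge with a tail at that node is directed. If such a node is in $\mathrm{Ant}(T)$, it has a directed path, possibly trivial, to $T$.
- **(b)** If $t \ast\!\!\to u \to c$, then $t\ne c$, and any edge between $t$ and $c$ has an arrowhead at $c$.
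- **(c)** An edge with exactly one end in $\mathrm{Ant}(T)$ has an arrowhead at its other end.

Walks may repeat nodes, while paths may not. An interior occurrence of a node is a *collider* if both of its edges on the walk have arrowheads there. A path with ends outside $Z$ is *m-connecting* given $Z$ if its noncolliders are outside $Z$ and its colliders are in $Z$ or are ancestors of $Z$. Nodes joined by no such path are *m-separated* by $Z$.

A *collider walk* has only colliders in its interior; a single edge qualifies. A walk *contains* the walks obtained from it by deleting interior nodes. A collider path is *minimal* if it contains no shorter collider path. Every collider walk with distinct ends contains a minimal collider path, since repetitions can be cut out.

A *$Z$-walk* is a walk with ends outside $Z$ on which every occurrence of a node of $Z$ is a collider.

**Fact A** (Richardson and Spirtes, 2002, Theorem 3.18). In an ancestral graph, distinct nodes $x,y\notin Z$ are m-connected given $Z$ iff there is a $Z$-walk from $x$ to $y$ inside $\mathrm{Ant}(\{x,y\}\cup Z)$.

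This is the augmentation (moralization) criterion. Its usual form, a chain of collider paths with ends outside $Z$, is obtained by cutting the walk at its nodes outside $Z$.

In an undirected graph, a *hole* is a chordless cycle of length at least four. A node is *simplicial* if its neighbors are pairwise adjacent.

**Fact B** (Dirac, 1961). A graph without holes is complete or has two nonadjacent simplicial nodes.

### 2.2 Causal DAGs and their MAGs

A causal DAG has observed nodes $V$, hidden nodes, and selection nodes $S$. We write $x\Rightarrow y$ if there is a nontrivial directed path from $x$ to $y$, and $x\Rightarrow S$ if there is one to a selection node. As usual we assume the Markov property and faithfulness, so the oracle reports $x\perp\!\!\!\perp y\mid Z$ iff $Z\cup S$ separates $x$ and $y$ in the DAG.

A *MAG* is an ancestral graph in which every nonadjacent pair is m-separated by some set. Its *canonical DAG* replaces each bidirected edge by a hidden common parent and each undirected edge by a selected common child.

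**Fact C** (Richardson and Spirtes, 2002, §§4 and 6). The oracle of any causal DAG is the m-separation relation of a MAG on $V$. Conversely, the m-separation relation of a MAG is the oracle of its canonical DAG.

In the canonical DAG, $x\Rightarrow y$ means that $x$ is a proper ancestor of $y$ in the MAG, and $x\Rightarrow S$ means that $x$ meets an undirected edge. So an edge between $x$ and $y$ has a tail at $x$ iff one of these holds.

Throughout, $\mathcal G$ is a MAG for the oracle, and $[\mathcal G]$ is the class of MAGs with the same m-separations. They all have the same skeleton. A mark is *invariant* if they all share it. The *complete partial ancestral graph* (PAG) is this skeleton with the invariant marks, and circles elsewhere.

### 2.3 The LoCI algorithm

LoCI maintains a list $L$ of statements.

1. For each separable pair $x,y$, choose any one inclusion-minimal separator $Z$, and put $T=\{x,y\}\cup Z$. For each $z\in Z$, enter $z\Rightarrow x\ \vee\ z\Rightarrow y\ \vee\ z\Rightarrow S$.
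2. Say that $w\notin T$ *destroys* the pair if $x\not\perp\!\!\!\perp y\mid Z\cup w$. For each such $w$, enter $w\not\Rightarrow S$ and $w\not\Rightarrow t$ for all $t\in T$.
3. After all pairs have been processed, make one pass for *inferred blocking nodes*. For a pair $x,y$ with chosen separator $Z$, consider sequences of distinct nodes $u_0=x,\ u_1,\dots,u_{k+1}\in Z,\ u_{k+2}=y$ such that
   - $L$ contains $u_i\not\Rightarrow u_{i-1}$ and $u_i\not\Rightarrow u_{i+1}$ for $1\le i\le k$, and
   - any two consecutive nodes are dependent given every subset of the other nodes of $Z$.

   With $z=u_{k+1}$, enter $z\Rightarrow u_k\ \vee\ z\Rightarrow y\ \vee\ z\Rightarrow S$.
4. Join the inseparable pairs. On the edge between $x$ and $y$, put an arrowhead at $x$ if $L$ contains $x\not\Rightarrow y$. Put a tail at $x$ if $L$ contains $x\Rightarrow y\vee x\Rightarrow S$ or one of its two terms. Otherwise put a circle.

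After each pair, and again after step 3, the list is closed under *substitution and reduction*. These are logical inferences from the transitivity, irreflexivity and acyclicity of $\Rightarrow$, in which a disjunction keeps at most two observed effects.

For $z\notin C$ and $|C|\le2$, write $z\rhd C$ if the final list contains
$$z\Rightarrow S\ \vee\ \bigvee_{c\in C}z\Rightarrow c,$$
possibly with some terms dropped. The *record* $R(w)$ is the union of the sets $T$ over all pairs that $w$ destroys. Note that $w\notin R(w)$.

Completeness will need only three kinds of inference.

- **Substitution.** If $z\rhd C$, $a\in C$ and $a\rhd C'$, then $z\rhd\big((C\setminus a)\cup C'\big)\setminus z$, provided this set has at most two nodes.
- **Reduction.** If $z\rhd C$, then $z\rhd C\setminus R(z)$.
- **Reversal.** If $z\rhd\{y\}$ and $R(z)\ne\emptyset$, then $L$ contains $y\not\Rightarrow z$. Here $z\not\Rightarrow S$ leaves $z\Rightarrow y$, and acyclicity applies.

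## 3 Inference from recorded dependencies

### 3.1 Validity of the list

The rules in steps 1 and 2 are well known (Spirtes et al., 1999; Claassen and Heskes, 2011). Fact A gives short proofs of them and of step 3.

**Lemma 1.** In every causal DAG that yields the oracle, all statements in $L$ are true. Moreover, if $L$ contains $u\not\Rightarrow w$ for distinct observed nodes $u,w$, then $u\not\Rightarrow S$ is true.

Under selection bias, the second assertion is needed to justify both step 3 and the arrowheads of step 4.

**Lemma 2.** If $u\in\mathrm{Ant}(w)$ in $\mathcal G$, then $R(u)\subseteq R(w)$. In particular, an edge between $u$ and a node of $R(u)$ has an arrowhead at $u$.

### 3.2 Recorded colliders and blocking triples

Call an interior node $z$ of a path *recorded* if both of its neighbors on the path are in $R(z)$. By Lemma 2, it is then a collider in $\mathcal G$.

A path $\langle x=z_0,z_1,\dots,z_k,z,y\rangle$ *discriminates* $z$ if $x$ and $y$ are nonadjacent and each of $z_1,\dots,z_k$ is a collider on the path and a parent of $y$. We allow $k=0$, which is an unshielded triple.

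**Definition.** The triple $\langle z_k,z,y\rangle$ is *blocking* if it ends a discriminating path of $\mathcal G$ on which $z_1,\dots,z_k$ are recorded and $z$ is a noncollider.

**Lemma 3.** If a path of $\mathcal G$ discriminates $z$ and $z$ is a collider on it, then $z$ is recorded. If $\langle a,z,c\rangle$ is blocking, then $z\rhd\{a,c\}$.

**Lemma 4.** In any ancestral graph, each interior node of a minimal collider path is discriminated by a subpath, read in one of the two directions. Hence all interior nodes of minimal collider paths of $\mathcal G$ are recorded.

### 3.3 Inheritance of records

Lemma 2 passes records along the tails of $\mathcal G$. They also pass along every edge whose initial mark is not a recorded arrowhead.

**Lemma 5 (Inheritance).** If $b$ and $v$ are adjacent and $v\notin R(b)$, then $R(b)\subseteq R(v)$.

This plays the part of the familiar PAG property that an arrowhead propagates across a circle mark (Ali et al., 2005; Zhang, 2008). Since it concerns step 2 alone, its proof needs no case analysis of how marks are derived.

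## 4 Equivalent graphs from rankings

**Definition.** A *ranking* is a map $r:V\to\{0,1,2,\dots\}$ such that no two nodes share a positive rank and every node of rank $0$ has an empty record. The graph $\mathcal G_r$ has the skeleton of $\mathcal G$, and on the edge between $z$ and $v$ it has
$$\text{an arrowhead at } z\quad\text{iff}\quad v\in R(z)\ \text{ or }\ r(v)<r(z).$$
The ranking is *admissible* if no blocking triple is a collider in $\mathcal G_r$.

In words: keep the recorded arrowheads and let the ranking decide all other marks. Rank $0$ accommodates selection bias.

**Example 1.** Let $\mathcal G$ consist of $x\to q\leftrightarrow z\to y$ and $q\to y$. Then $R(q)=R(y)=\{x,z\}$, and the other records are empty. The blocking triples are $\langle x,q,y\rangle$ and $\langle q,z,y\rangle$, up to reversal. Giving $(x,z,q,y)$ the ranks $(0,0,1,2)$ produces $x\to q\leftarrow z$, while the ranks $(4,2,1,3)$ produce $x\leftrightarrow q\leftrightarrow z$. Both rankings are admissible and give $q\to y\leftarrow z$. The two graphs agree exactly on the invariant marks.

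### 4.1 Markov equivalence

For MAGs, the next lemma is the sufficiency part of the criterion of Zhao et al. (2005). We prove it without assuming maximality, so that the maximality of $\mathcal G_r$ needs no separate argument.

**Lemma 6.** Two ancestral graphs on the same nodes have the same m-separations if every minimal collider path of either, including every single edge, is a collider path of the other.

**Lemma 7.** If $r$ is admissible, then $\mathcal G_r\in[\mathcal G]$.

### 4.2 Existence of rankings

Call $K\subseteq V$ *closed* if $z\rhd C$ and $C\subseteq K$ imply $z\in K$.

**Lemma 8 (Elimination).** Let $U\subseteq D$ be closed sets, and suppose all nodes of $U$ have empty records. There is an admissible ranking in which $U$ is the set of nodes of rank $0$, and every node of $D$ ranks below every node outside $D$.

## 5 Recovering the PAG

It remains to choose the closed sets. We use
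$$U_0=\{z: z\rhd\emptyset\},\qquad U_1=\{z:R(z)=\emptyset\},\qquad D_y=\{y\}\cup\{z:z\rhd\{y\}\}.$$

### 5.1 Invariant tails

Ranking $D_y$ first puts an arrowhead towards $y$ at every neighbor for which no tail was derived.

**Lemma 9.** If the edge between $x$ and $y$ has an invariant tail at $x$, then $x\rhd\{y\}$.

### 5.2 Invariant arrowheads

The same ranking, together with one that gives rank $0$ to all of $U_1$, shows that an invariant arrowhead is either recorded or the reverse of a derived causal relation. These correspond to the two cases found by Claassen and Heskes.

**Lemma 10.** If the edge between $x$ and $y$ has an invariant arrowhead at $y$, then either $x\in R(y)$, or $x\rhd\{y\}$ and $R(x)\neq\emptyset$.

Together with Lemma 1, this gives the theorem.

**Theorem 1** (Claassen and Heskes, 2011). LoCI is sound and complete. For the oracle of any causal DAG, with hidden and selection nodes allowed, and for any choice of minimal separators, its output is the complete PAG.

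## 6 Discussion and conclusion

The earlier route to Theorem 1 passes through an equivalence criterion, two completeness theorems for orientation rules, a simulation of those rules, and a further argument about the choice of separators. Here only the equivalence criterion remains. The rest is replaced by the graphs $\mathcal G_r$. Inheritance makes them ancestral, admissibility makes them equivalent to $\mathcal G$, and elimination supplies enough of them.

The proof also shows how little of the algorithm is needed. Step 3 may be restricted to paths of the skeleton whose non-ancestor premises come straight from step 2. The only other negative statements required come from reversal, which can be postponed to the end.

## Appendix A. Proofs

**Lemma 1.**

*Proof.* We apply Fact A in the causal DAG, where $\mathrm{Ant}$ is the set of ancestors. Fix a pair $x,y$ with its sets $Z$ and $T$.

*Step 1.* Put $A=\mathrm{Ant}(\{x,y\}\cup S)$ and $Z'=Z\cap A$. A $(Z'\cup S)$-walk inside $A$ is also a $(Z\cup S)$-walk. So $Z'$ separates the pair, and minimality gives $Z\subseteq A$.

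*Step 2.* Suppose $w$ destroys the pair and $w\in\mathrm{Ant}(T\cup S)$. The walk witnessing the dependence is then a $(Z\cup S)$-walk inside $\mathrm{Ant}(T\cup S)$, contradicting $x\perp\!\!\!\perp y\mid Z$.

*Inferred statements.* Suppose all statements entered so far by steps 1–3 are true. Then so are their consequences. For the second assertion, let $u\Rightarrow S$. Alter the relation $\Rightarrow$ so that $u$ causes every other observed node and is caused by none. The result is still transitive and irreflexive.

All entered statements remain true. If the subject $z$ of a statement causes $S$, the statement is a disjunction containing $z\Rightarrow S$. If not, then $z\ne u$ and $z\not\Rightarrow u$, so the effects of $z$ are unchanged. Hence no statement $u\not\Rightarrow w$ with $w\neq u$ can be inferred from them.

*Step 3.* Suppose the entered disjunction is false. Together with the second assertion, applied to the list before step 3, this shows that none of $u_1,\dots,u_{k+1}$ causes $S$ or a neighbor in the sequence. For $0\le j\le k+1$, put
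$$A_j=\mathrm{Ant}(\{u_j,u_{j+1}\}\cup S),\qquad Z_j=(Z\cap A_j)\setminus\{u_j,u_{j+1}\}.$$
Dependence given $Z_j$ yields a $(Z_j\cup S)$-walk from $u_j$ to $u_{j+1}$ inside $A_j$. An end of this walk that lies in $Z$ has no child in $A_j$, so it has only arrowheads on the walk. The concatenation of these walks is therefore a $(Z\cup S)$-walk from $x$ to $y$ inside $\mathrm{Ant}(T\cup S)$, a contradiction. □

**Lemma 2.**

*Proof.* Fix a pair $x,y$ with its sets $Z$ and $T$. We claim that, in $\mathcal G$,
$$w\text{ destroys the pair}\iff\text{there is a $Z$-walk from $x$ to $y$ inside }\mathrm{Ant}(T\cup w).\tag{1}$$
The forward direction follows from Fact A.

Conversely, such a walk must leave $\mathrm{Ant}(T)$, because $Z$ separates the pair. So $w\notin\mathrm{Ant}(T)$. The first node of the walk outside $\mathrm{Ant}(T)$ has an arrowhead by (c), and hence a directed path to $w$ by (a). Thus $w$ has an arrowhead too.

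A tail at $w$ on the walk would now give $w$ a child in $\mathrm{Ant}(T)$ or in $\mathrm{Ant}(w)$. The first contradicts $w\notin \mathrm{Ant}(T)$, and the second gives a directed cycle. So the walk is a $(Z\cup w)$-walk, and Fact A proves (1).

If $u\in\mathrm{Ant}(w)$, then (1) shows that $w$ destroys every pair that $u$ destroys. The last assertion follows because $w\notin R(w)$. □

**Lemma 3.**

*Proof.* The argument is standard (see Ali et al., 2009, §3.4). Let $\langle x=z_0,z_1,\dots,z_k,z,y\rangle$ discriminate $z$, and let $Z$ be the chosen separator of $x,y$. All of $z_1,\dots,z_k$ lie in $Z$: if $z_i$ were the first outside it, $\langle x,z_1,\dots,z_i,y\rangle$ would be m-connecting.

If $z$ is a collider, the whole path is m-connecting given $Z\cup z$. So $z\notin Z$, $z$ destroys the pair, and $z_k,y\in R(z)$.

If $z$ is a noncollider, it must lie in $Z$. For $k=0$, step 1 gives $z\rhd\{z_k,y\}$. For $k\ge1$ with $z_1,\dots,z_k$ recorded, step 3 gives it: step 2 has supplied the negative premises, and adjacent nodes are dependent given any set. □

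**Lemma 4.**

*Proof.* Let $\langle q_0,\dots,q_n\rangle$ be a minimal collider path. Every chord has a tail at an interior node of the path, since otherwise it would give a shorter collider path. By (a), it is directed away from that node.

Fix $0<i<n$. If $q_{i-1}$ and $q_{i+1}$ are nonadjacent, we are done. Otherwise, reversing the path if necessary, $q_{i-1}$ is interior and $q_{i-1}\to q_{i+1}$. Take the largest $j<i-1$ such that $q_j$ is not both interior and a parent of $q_{i+1}$. Then $q_j\ast\!\!\to q_{j+1}\to q_{i+1}$.

A chord between $q_j$ and $q_{i+1}$ would have an arrowhead at $q_{i+1}$ by (b), and would thus make $q_j$ an interior parent of $q_{i+1}$. So there is no such chord, and $\langle q_j,\dots,q_{i+1}\rangle$ discriminates $q_i$. The last assertion follows from Lemma 3. □

**Lemma 5.**

*Proof.* Let $b$ destroy the pair $x,y$, with sets $Z$ and $T$. Then $v\notin T$. Put $A=\mathrm{Ant}(T\cup v)$. By (1), there is a $Z$-walk from $x$ to $y$ inside $\mathrm{Ant}(T\cup b)$, and we need one inside $A$.

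Suppose the given walk leaves $A$. Follow it from $x$ to its first node outside $A$. This node lies in $\mathrm{Ant}(b)$ and is entered through an arrowhead. Continue along a directed path to $b$, which stays outside $A$, and then step to $v$. We obtain a $Z$-walk of the form
$$\underbrace{x,\ \dots}_{\text{inside }A},\ u_1,\dots,u_m,\ v,$$
where each $u_i$ lies in $\mathrm{Ant}(b)\setminus A$ and is entered through an arrowhead. Choose a $Z$-walk of this form with $m\ge0$ least.

Suppose $m>0$. By (c), $u_m$ is a collider. Let $t$ be the last node before $u_m$ that is outside $Z$. Then $t\neq v$, since otherwise stopping at $t$ would give $m=0$. The stretch from $t$ to $v$ is a collider walk; replace it by a minimal collider path that it contains. This path omits $u_m$, for otherwise Lemmas 4 and 2 would give $v\in R(u_m)\subseteq R(b)$. The result is a $Z$-walk of the same form with smaller $m$, a contradiction.

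So there is a $Z$-walk from $x$ to $v$ inside $A$, and by symmetry one from $y$ to $v$. Join them at $v\notin Z$. □

**Lemma 6.**

*Proof.* Call the graphs $\mathcal H$ and $\mathcal H'$. They have the same skeleton. Let $x,y$ be m-connected given $Z$ in $\mathcal H$, and put $T=\{x,y\}\cup Z$ and $A=\mathrm{Ant}_{\mathcal H}(T)$.

Choose a shortest $Z$-walk $\pi$ of $\mathcal H$ from $x$ to $y$ inside $A$. Break ties by minimizing the number of descendants in $\mathcal H$, summed over all occurrences of nodes on the walk. We show that $\pi$ is a $Z$-walk of $\mathcal H'$ inside $\mathrm{Ant}_{\mathcal H'}(T)$. Fact A and symmetry then finish the proof.

*(i) The walk $\pi$ has the same colliders in both graphs.*

Consider a stretch of $\pi$ with ends outside $Z$ that is a collider walk in either graph. Its ends are distinct, or it could be deleted. It therefore contains a minimal collider path of that graph, which is a collider path of both. As $\pi$ is shortest, this path is the whole stretch.

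Apply this to the maximal collider stretches in $\mathcal H$, whose ends are outside $Z$. All colliders in $\mathcal H$ are thus colliders in $\mathcal H'$, so $\pi$ is a $Z$-walk there too. Now apply it to the maximal collider stretches in $\mathcal H'$.

*(ii) If $q$ is a collider on $\pi$, $c\in A$, and $q\to c$ in $\mathcal H$, then $q\to c$ in $\mathcal H'$.*

Otherwise $c\ast\!\!\to q$ in $\mathcal H'$, by (i) and (a). Move along $\pi$ from $q$ towards $x$, up to the first node $t$ that is not both a collider and an $\mathcal H$-parent of $c$. By (b), $t\ne c$.

In $\mathcal H'$ the walk $\langle t,\dots,q,c\rangle$ is a collider walk, so it contains a collider path of $\mathcal H$. That path has no interior node, because its last one would be an $\mathcal H$-parent of $c$. Thus $t$ and $c$ are adjacent, and $t\ast\!\!\to c$ in $\mathcal H$ by (b). If $t$ is a collider on $\pi$, it is not a parent of $c$, so $t\leftrightarrow c$.

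Find $t'$ in the same way on the other side of $q$, and replace the stretch from $t$ to $t'$ by $t\ast\!\!\to c\leftarrow\!\!\ast\, t'$. This gives a $Z$-walk of $\mathcal H$ inside $A$. Either it is shorter than $\pi$, or it just replaces $q$ by $c$, which has fewer descendants. Both contradict the choice of $\pi$.

*(iii) The walk $\pi$ lies in $\mathrm{Ant}_{\mathcal H'}(T)$.*

For a collider $q\notin T$, take a shortest directed path from $q$ to $T$ in $\mathcal H$. Its first edge has the same direction in $\mathcal H'$, by (ii). Its consecutive triples are unshielded noncolliders in $\mathcal H$. They are noncolliders in $\mathcal H'$ too, since an unshielded collider is a minimal collider path. By (a), the whole path is directed in $\mathcal H'$.

Finally, from any noncollider, follow $\pi$ in $\mathcal H'$ along an edge with a tail at that node. Each further noncollider is entered through an arrowhead or an undirected edge, so it is left through a tail. We eventually reach a collider or an end of $\pi$, and these lie in $\mathrm{Ant}_{\mathcal H'}(T)$. □

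**Lemma 7.**

*Proof.* First, $\mathcal G_r$ is ancestral. Undirected edges join nodes of rank $0$, which have no arrowheads. If $z\to v$, then $r(z)<r(v)$, and $R(z)\subseteq R(v)$ by Lemma 5. Both relations extend to directed paths from $z$ to $v$. Since $v\notin R(v)$, they exclude an arrowhead at $z$ on an edge to $v$.

Recorded nodes are colliders in both $\mathcal G$ and $\mathcal G_r$. By Lemmas 4 and 6, the two graphs have the same m-separations once we show that every interior node of a minimal collider path of $\mathcal G_r$ is recorded. As they have the same skeleton, $\mathcal G_r$ is then maximal too.

Suppose such a path has an unrecorded interior node, and let $z$ be one of least rank. By Lemma 4, a subpath $\sigma=\langle x=z_0,z_1,\dots,z_k,z,y\rangle$ discriminates $z$ in $\mathcal G_r$. For $1\le i\le k$, the edge $z_i\to y$ gives $y\notin R(z_i)$ and $r(z_i)<r(y)$.

*The nodes $z_1,\dots,z_k$ are recorded.* Assume $k\geq1$. If $y\in R(z)$, then $R(z)\not\subseteq R(z_k)$, so $z_k\in R(z)$ by Lemma 5, and $z$ would be recorded. Hence $y\notin R(z)$, and the arrowhead at $z$ on its edge to $y$ is due to $r(y)<r(z)$. So $z_1,\dots,z_k$ all rank below $z$, and they are recorded by the choice of $z$.

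*The path $\sigma$ discriminates $z$ in $\mathcal G$ too.* The nodes $z_1,\dots,z_k$ are colliders in $\mathcal G$. Let $1\le i\le k$, and suppose inductively that $z_1,\dots,z_{i-1}$ are parents of $y$ in $\mathcal G$. Then $\langle x,z_1,\dots,z_i,y\rangle$ discriminates $z_i$ in $\mathcal G$. Since $y\notin R(z_i)$, Lemma 3 makes $z_i$ a noncollider on this path. So $z_i\to y$ by (a).

Since $z$ is unrecorded, Lemma 3 now makes it a noncollider on $\sigma$ in $\mathcal G$. Thus $\langle z_k,z,y\rangle$ is blocking. It is a collider in $\mathcal G_r$, contradicting admissibility. □

**Lemma 8.**

*Proof.* The lemma follows from this claim.

> If $K$ is closed and $K\subsetneq A\subseteq V$, there is a node $z\in A\setminus K$ such that no blocking triple $\langle a,z,c\rangle$ has both ends in $A\cup R(z)$.

Indeed, start with $A=V$, and repeatedly give such a node $z$ the rank $|A|$ and remove it from $A$. Use $K=D$ until $A=D$, and then $K=U$ until $A=U$. Give the nodes of $U$ rank $0$. They receive no arrowheads, and a node $z$ removed from $A$ receives arrowheads only on edges to $A\cup R(z)$. So the ranking is admissible.

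To prove the claim, let $Q$ be inclusion-maximal among the records of nodes in $A\setminus K$. Put
$$M=\{z\in A\setminus K:R(z)=Q\},\qquad B=K\cup Q.$$
These sets are disjoint. By Lemma 5 and the maximality of $Q$, every node of $A\cup Q$ adjacent to a node of $M$ lies in $M\cup B$. By reduction and the closedness of $K$,
$$\text{there are no }z\in M\text{ and }C\subseteq B\text{ with }z\rhd C.\tag{2}$$
Let $\Gamma$ be the skeleton of $\mathcal G$ on $M\cup B$, with edges added to make $B$ a clique.

*The graph $\Gamma$ has no hole.* A hole would meet $B$ in at most two nodes, and these would be consecutive. Consider a node $z\in M$ on it. Its two neighbors $a,c$ on the hole are nonadjacent. At least one of them is in $M$, and hence outside $R(z)$. By Lemma 3, $\langle a,z,c\rangle$ is a noncollider in $\mathcal G$ and $z\rhd\{a,c\}$.

Follow the hole along $z_0,z_1,\dots,z_m,z_{m+1}$, where $z_1,\dots,z_m\in M$. If the hole meets $B$, take $z_0,z_{m+1}\in B$, possibly equal. Otherwise go once around, with $z_0=z_{m+1}\in M$.

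We have $z_1\rhd\{z_0,z_2\}$. Substituting $z_i\rhd\{z_0,z_{i+1}\}$ into $z_{i+1}\rhd\{z_i,z_{i+2}\}$ gives $z_{i+1}\rhd\{z_0,z_{i+2}\}$. By induction, $z_m\rhd\{z_0,z_{m+1}\}$.

If the hole meets $B$, this contradicts (2). Otherwise it says $z_m\rhd\{z_0\}$, and by symmetry $z_1\rhd\{z_0\}$. Substituting both into $z_0\rhd\{z_1,z_m\}$ gives $z_0\rhd\emptyset$, again contradicting (2).

*Choice of $z$.* As $B$ is a clique and $M\neq\emptyset$, Fact B gives a node $z\in M$ that is simplicial in $\Gamma$. Suppose a blocking triple $\langle a,z,c\rangle$ has both ends in $A\cup Q$, and hence in $M\cup B$.

- If the triple is unshielded, then $a$ and $c$ are adjacent in $\Gamma$ but not in $\mathcal G$. So both lie in $B$.
- Otherwise $a$ is a recorded node of the discriminating path and $a\to c$ in $\mathcal G$. By Lemma 2, $z\in R(a)\subseteq R(c)$. Since $z\notin Q$, neither $a$ nor $c$ is in $M$. Again both lie in $B$.

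In either case $z\rhd\{a,c\}$, given by Lemma 3, contradicts (2). □

**Lemma 9.**

*Proof.* The sets $U_0\subseteq D_y$ are closed: in a statement $z\rhd C$, substitute for one effect at a time, which never produces more than two effects. A node of $U_0$ causes $S$, so its record is empty by Lemma 1.

Apply Lemma 8 to $U_0\subseteq D_y$. If $x\notin D_y$, the resulting ranking has $r(y)<r(x)$, so $\mathcal G_r$ has an arrowhead at $x$ on the edge to $y$. By Lemma 7, the tail at $x$ is then not invariant. □

**Lemma 10.**

*Proof.* Suppose $x\notin R(y)$. By Lemma 7 and the invariance of the arrowhead, every admissible ranking has $r(x)<r(y)$. The ranking for $U_0\subseteq D_y$ then shows that $x\in D_y$, that is, $x\rhd\{y\}$.

The set $U_1$ is also closed. Indeed, suppose $z\rhd C$ and $R(z)\neq\emptyset$. Lemma 1, applied to the canonical DAG of $\mathcal G$, makes $z$ an ancestor in $\mathcal G$ of some $c\in C$. Then $R(c)\ne\emptyset$ by Lemma 2.

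Apply Lemma 8 with $U=D=U_1$. Since $r(y)>r(x)\geq0$, we have $R(y)\ne\emptyset$. Lemma 5 gives $R(y)\subseteq R(x)$, so $R(x)\ne\emptyset$. □

**Theorem 1.**

*Proof.* The skeleton is correct, because two nodes of a MAG are adjacent exactly when they are inseparable.

For soundness, apply Lemma 1 to the canonical DAG of any member of $[\mathcal G]$. On an edge between $x$ and $y$, a reported tail at $x$ gives $x\Rightarrow y$ or $x\Rightarrow S$, and a reported arrowhead at $x$ excludes both. So that member has the reported mark.

For completeness, every invariant tail is reported by Lemma 9. By Lemma 10, every invariant arrowhead is entered in step 2 or follows by reversal. □
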